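# Sharp Convergence Rates for the *k*-Root Graphical Lasso and Their Improvement Through a Corrected Root of the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Frobenius error of the $k$-root graphical lasso (r-glasso) for $n$ Gaussian observations in dimension $p$. The real number $k>1$ is fixed, the eigenvalues of the precision matrix are bounded away from zero and infinity, and its $k$-root has at most $s$ non-zero off-diagonal entries. The known rate $\sqrt{(p+s)\log p/n}$ rests on an unverified condition on the root of the sample covariance matrix. We remove this condition and determine the exact worst-case rate throughout the range where the error can tend to zero. The rate contains a new term, $p^{3/2}/n$, which no choice of the penalty parameter avoids. When $\log p=o(n)$, the condition itself holds if and only if $p=O(\sqrt{n\log n})$. We then correct the eigenvalues of the sample root. With this input, an unpenalized diagonal and a suitable penalty, the glasso program attains the minimax rate whenever that rate tends to zero. Finally, we find the order of the minimax risk for all $n$, $p$ and $s$.

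*Keywords:* Bias correction, High-dimensionality, Matrix root, Minimax rate, Penalized estimation.

## 1. Introduction

Discriminant analysis, portfolio selection and network reconstruction all depend on the precision matrix, often with many variables and a limited sample. We observe an $n\times p$ matrix $\mathbf X$ whose rows $X_1,\dots,X_n$ are independent $N(0,\Sigma)$ vectors. The target is $\Omega=\Sigma^{-1}$, and $S=\mathbf X^T\mathbf X/n$ is the sample covariance matrix.

The approaches relevant here can be grouped by the matrix they take to be sparse. In the first group it is $\Omega$ itself. This group includes the graphical lasso, or glasso (Yuan and Lin 2007; Friedman et al. 2008). For $s$ non-zero off-diagonal entries, Rothman et al. (2008) proved its Frobenius rate $\sqrt{(p+s)\log p/n}$, provided that this quantity tends to zero. Refinements appear in Ravikumar et al. (2011) and Janková and van de Geer (2018).

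In the second group, a function of $\Omega$ is sparse. Sparse square roots arise in networks that obey conservation laws. Rayas et al. (2022) estimated such a root by penalized likelihood and obtained the same rate under incoherence and degree conditions. Zwiernik (2023) developed convex estimators for linear restrictions on general functions of $\Sigma$, including powers. His rate $\sqrt{d/n}$ concerns a given $d$-dimensional model with $d/n$ small.

The r-glasso of Avagyan, Alonso and Nogales (2017) belongs to the second group. It applies the glasso to $S^{1/k}$ and raises the result to the power $k$. For rational $k$, bounded eigenvalues and sparse $\Omega^{1/k}$, their Theorem 1 gives the rate $\sqrt{(p+s)\log p/n}$ under the condition

$$\|S^{1/k}-\Sigma^{1/k}\|_\infty=O_P(\|S-\Sigma\|_\infty). \tag{H}$$

Their proof also takes the rate to tend to zero and the penalty constant to be large. They do not determine when (H) holds. There is reason for doubt: Koltchinskii (2021) showed that smooth functions of $S$ concentrate around their means, but typically have a bias of order $p/n$.

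In this paper, we work with a fixed real $k>1$, eigenvalues of $\Omega$ in a fixed compact interval of $(0,\infty)$, and at most $s$ non-zero off-diagonal entries in $\Omega^{1/k}$. Put $L=\log\{ep^2/(p+s)\}$. We obtain four results.

1. Without (H), the worst-case error of the best-tuned r-glasso has the order of $\sqrt{(p+s)L/n}+p^{3/2}/n$, once both are truncated at one. In particular, uniform consistency requires $p=o(n^{2/3})$.
2. If $\log p=o(n)$, then for every sequence of such models, (H) is equivalent to $p=O(\sqrt{n\log n})$.
3. An explicit correction of $S^{1/k}$ removes the term $p^{3/2}/n$. With an unpenalized diagonal and a suitable penalty, the error is $O_P(\sqrt{(p+sL)/n})$ whenever this rate tends to zero.
4. The minimax squared error has order $p/n+\min\{sL/n,s,p\}$ for all $n$, $p$ and $s$, including $p>n$. Hence the rate in item 3 is optimal.

Section 2 defines the estimators, and Section 3 specifies their penalty parameters. Section 4 compares the rates, and Section 5 concludes. Appendix A contains the theorems and their proofs.

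## 2. Proposed corrected *k*-root glasso framework

We first fix the notation. For a matrix $A$, the norms $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$ are componentwise, so $\|A\|_2$ is the Frobenius norm. The spectral norm is $\|A\|_{\rm spec}$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The diagonal and off-diagonal parts of $A$ are $A^+$ and $A^-$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Throughout, $a=1/k\in(0,1)$.

For an input $R\succeq0$ with positive diagonal, a penalty $\xi>0$ and $\tau\in\{0,1\}$, let

$$\widehat\Gamma(R)=\arg\min_{\Theta\succ0}\ \langle R,\Theta\rangle-\log\det\Theta+\xi\|\Theta^-\|_1+\tau\xi\|\Theta^+\|_1. \tag{1}$$

The minimizer exists and is unique (Ravikumar et al. 2011). The r-glasso is

$$\widehat\Omega_{\rm r}=\widehat\Gamma(S^{a})^k. \tag{2}$$

The estimator of Avagyan et al. (2017) has $\tau=1$. We also treat the variant $\tau=0$.

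Our correction starts from the identity

$$x^a=c_a\int_0^\infty\frac{x}{x+t}\,t^{a-1}dt,\qquad c_a=\frac{\sin(\pi a)}{\pi},\quad x\ge0. \tag{3}$$

For $p<n$ and $t>0$, let $v(t)$ be the unique positive solution of

$$v+\frac1n\operatorname{tr}\{S(S+tvI)^{-1}\}=1. \tag{4}$$

We define the corrected root and the corrected r-glasso by

$$\widehat R=c_a\int_0^\infty S\{S+tv(t)I\}^{-1}t^{a-1}dt,\qquad \widehat\Omega_{\rm c}=\widehat\Gamma(\widehat R)^k. \tag{5}$$

The matrix $\widehat R$ has the eigenvectors of $S$, and its eigenvalues are one-dimensional integrals. It introduces no tuning parameter and can be passed to any glasso solver.

To see what is being corrected, take $\Sigma=I$ and $k=2$, with $p\to\infty$ and $p/n\to0$. Lemma 2 below shows that the leading bias of $S^{1/2}$ is $-\{p/(8n)\}I$, whose Frobenius norm is $p^{3/2}/(8n)$. By Theorem 3, the bias of $\widehat R$ has Frobenius norm at most $\sqrt p/\{4(n-p)\}$.

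Rescaling a sample resolvent as in (4) is an idea from Girko's G-estimation; see Mestre (2008). Zhang and Pilanci (2023) proved asymptotic unbiasedness for a version that uses the population effective dimension. Our argument needs a finite-sample bias bound for the data-dependent rescaling that can be integrated over all $t$. The bootstrap correction of Koltchinskii (2021) treats general smooth functions when $p\le n^{\theta}$, $\theta<1$.

The correction (5) requires $p<n$. To cover all dimensions, we keep $S$ as the input and put the power in the loss. Given an upper bound $\bar\alpha$ on the eigenvalues of $\Omega$, define

$$\widehat\Omega_{\rm b}=\widetilde\Gamma^k,\qquad \widetilde\Gamma=\arg\min_{0\prec\Theta\preceq\bar\alpha^aI}\ \langle S,\Theta\rangle+\frac{\operatorname{tr}\Theta^{1-k}}{k-1}+\xi\|\Theta^-\|_1. \tag{6}$$

This program is convex. Its unpenalized part is one of the Bregman losses of Zwiernik (2023).

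## 3. Penalty Parameter Selection

Our best rates are obtained with

$$\xi=C_0\sqrt{L/n}\ \text{ in (1)},\qquad \xi=C_0\big(\sqrt{L/n}+L/n\big)\ \text{ in (6)}. \tag{7}$$

Here $C_0\ge1$ is a sufficiently large constant that depends only on $k$ and the eigenvalue bounds. Lowering the penalty according to the sparsity follows the lasso theory of Bellec et al. (2018).

One can avoid knowing $s$ by replacing $L$ with $\log(ep)$. This does not change the order of $\xi$ when $s\le p^{2-\epsilon}$ for a fixed $\epsilon>0$. Our lower bound for r-glasso covers every data-driven choice of $\xi$, including BIC and cross-validation, with $k$ held fixed.

## 4. Convergence Rate Study

### 4.1. Considered models

Let $n\ge1$ and $p\ge2$, and let $s$ be an even integer in $[0,p(p-1)]$. Fix $0<\underline\alpha<\bar\alpha$. The class $\mathcal F(p,s)$ consists of the precision matrices whose eigenvalues lie in $[\underline\alpha,\bar\alpha]$ and whose root $\Gamma=\Omega^{a}$ has at most $s$ non-zero off-diagonal entries.

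This is the model in the theorem of Avagyan et al. (2017). They count the diagonal in $s$, which changes $p+s$ by at most a factor of two. We impose no incoherence or degree condition.

### 4.2. Performance evaluation

We measure the error in the Frobenius norm. With $L=\log\{ep^2/(p+s)\}\ge1$, the relevant rates are

$$r_\tau=\sqrt{\frac{p+(s+\tau p)L}{n}},\qquad \psi_\tau=r_\tau+\frac{p^{3/2}}n,\qquad \rho=\Big(\frac pn+\min\Big\{\frac{sL}n,s,p\Big\}\Big)^{1/2}. \tag{8}$$

Note that $\min\{1,\rho\}=\min\{1,r_0\}$.

### 4.3. Discussion of results

Table 1 summarizes the bounds proved in Appendix A.

Table 1. Frobenius rates over $\mathcal F(p,s)$ with the penalties (7).

| Estimator | Range | Rate | Optimality |
|---|---|---|---|
| $\widehat\Omega_{\rm r}$ (Theorem 1) | $\psi_\tau\to0$ | $\psi_\tau$ | best over all choices of $\xi$ |
| $\widehat\Omega_{\rm c}$ (Theorem 3) | $r_\tau\to0$ | $r_\tau$ | minimax if $\tau=0$ or $s\ge p$ |
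| $\widehat\Omega_{\rm b}$ (Theorem 4) | all $n,p,s$ | $\rho$ | minimax |

For $k>1$, Theorems 1 and 2 contain the earlier theorem under the conditions used in its proof. Indeed, (H) then forces $p^{3/2}/n=O(\sqrt{p\log p/n})$, so the new term is absorbed.

Beyond that range the earlier conclusion can fail. Let $s\asymp p\asymp n^{4/5}$, and use the penalty (7). For every sequence of models in the class, Theorem 2 shows that the r-glasso error is at least of order $n^{1/5}$ with probability tending to one. The corrected estimator has error $O_P(n^{-1/10}\sqrt{\log n})$.

These findings do not contradict the numerical gains over glasso reported by Avagyan et al. (2017). Their simulations take $p$ comparable to $n$, where no estimator is uniformly consistent in this norm.

## 5. Conclusions

For Gaussian models with bounded spectrum and a sparse $k$-root of the precision matrix, we have determined when r-glasso converges uniformly and at what rate. Apart from the effect of penalizing the diagonal, its gap from the minimax rate comes from the bias of $S^{1/k}$. Correcting the eigenvalues closes this gap wherever consistent estimation is possible, and program (6) attains the minimax risk in all dimensions. Where r-glasso does not converge we give lower bounds only. Our upper bounds do not cover BIC tuning or a data-driven $k$.

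## Appendix A. Analytical Results

The data are Gaussian, $k>1$ is fixed, and we assume:

A1: $\lambda_{\min}(\Omega)\ge\underline\alpha>0$,

A2: $\lambda_{\max}(\Omega)\le\bar\alpha$.

Positive constants $c,C,C_0,\dots$ depend only on $k,\underline\alpha,\bar\alpha$, and $c,C$ may change between occurrences. Write $E=S-\Sigma$ and $\mathbf X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries. We use three standard facts (Davidson and Szarek 2001; Wainwright 2019).

(G1) If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $P\{f(Z)-\mathbb Ef(Z)>\ell x\}\le e^{-x^2/2}$.

(G2) With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie in $[\sqrt n-\sqrt p-x,\sqrt n+\sqrt p+x]$. In particular, $\mathbb E\|E\|_{\rm spec}^3\le C(p/n)^{3/2}$ for $p\le n$.

(G3) $P(|E_{ij}|>x)\le2\exp(-cn\min\{x,x^2\})$.

The first theorem gives the rate of r-glasso without condition (H).

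**Theorem 1.** *Let $\tau\in\{0,1\}$.*

*(i) Let $\Omega\in\mathcal F(p,s)$, $\xi\ge C_0\sqrt{L/n}$ and $u\ge1$. Put*

$$\varepsilon=\xi\sqrt{s+\tau p}+\sqrt{\frac{p+u}n}+\frac{p^{3/2}}n. \tag{A.1}$$

*If $\varepsilon\le c$, then $\|\widehat\Omega_{\rm r}-\Omega\|_2\le C\varepsilon$ with probability at least $1-3e^{-u}$. In particular, the penalty (7) gives the error $O_P(\psi_\tau)$ whenever $\psi_\tau\to0$.*

*(ii) For all $n,p,s$ and every data-dependent choice of $\xi>0$,*

$$\sup_{\Omega\in\mathcal F(p,s)}P\big(\|\widehat\Omega_{\rm r}-\Omega\|_2\ge c\min\{1,\psi_\tau\}\big)\ge\tfrac14. \tag{A.2}$$

**Proof of Theorem 1(i):** If symmetric matrices $A$ and $B$ have orthonormal eigenpairs $(x_i,e_i)$ and $(y_j,e'_j)$, then

$$\operatorname{tr}\{f(A)g(B)\}=\sum_{i,j}f(x_i)g(y_j)(e_i^Te'_j)^2.$$

As in Klein's inequality, scalar inequalities therefore transfer to matrices. If $f$ is $\ell$-Lipschitz on an interval containing both spectra, then

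$$\|f(A)-f(B)\|_2\le\ell\|A-B\|_2. \tag{A.3}$$

For $0\prec A,B\preceq KI$ and $q>0$,

$$\langle B^{-q}-A^{-q},A-B\rangle\ge qK^{-q-1}\|A-B\|_2^2. \tag{A.4}$$

For the same matrices, if $f''\ge\mu$ on $(0,K]$, then

$$\operatorname{tr}f(A)\ge\operatorname{tr}f(B)+\langle f'(B),A-B\rangle+\tfrac\mu2\|A-B\|_2^2. \tag{A.5}$$

The last inequality extends to singular $A$ when $f$ is continuous at zero.

We begin with a deterministic bound, a variant of the convexity argument of Rothman et al. (2008). Let $F_1(\Theta)=-\log\det\Theta$, and let $F_q(\Theta)=\operatorname{tr}\Theta^{1-q}/(q-1)$ for $q>1$. For symmetric weights $w_{ij}\ge0$, put

$$\operatorname{pen}(\Theta)=\sum_{i,j}w_{ij}|\Theta_{ij}|,\qquad D_w(A)=\Big\{\sum_{i,j}(|A_{ij}|-w_{ij})_+^2\Big\}^{1/2}.$$

The function $D_w$ is the distance to a box, so it is 1-Lipschitz.

**Lemma 1.** *Let $R$ be symmetric and $q\ge1$. Let $\widehat\Theta$ minimize $\langle R,\Theta\rangle+F_q(\Theta)+\operatorname{pen}(\Theta)$ over $0\prec\Theta\preceq KI$. For every feasible $\Theta_0$,*

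$$qK^{-q-1}\|\widehat\Theta-\Theta_0\|_2\le D_w(R-\Theta_0^{-q})+2\Big(\sum_{(\Theta_0)_{ij}\ne0}w_{ij}^2\Big)^{1/2}.$$

**Proof of Lemma 1:** The function $F_q$ has gradient $-\Theta^{-q}$. It is strictly convex by (A.4) and diverges at singular matrices, so the minimizer exists and is unique. Put $\Delta=\widehat\Theta-\Theta_0$. Optimality in the direction of $\Theta_0$ gives

$$\langle\Theta_0^{-q}-\widehat\Theta^{-q},\Delta\rangle\le-\langle R-\Theta_0^{-q},\Delta\rangle+\operatorname{pen}(\Theta_0)-\operatorname{pen}(\widehat\Theta).$$

Write $R-\Theta_0^{-q}=A+T$, where $|A_{ij}|\le w_{ij}$ and $\|T\|_2=D_w(R-\Theta_0^{-q})$. The quantity

$$-A_{ij}\Delta_{ij}+w_{ij}\big(|(\Theta_0)_{ij}|-|\widehat\Theta_{ij}|\big)$$

is non-positive if $(\Theta_0)_{ij}=0$, and is at most $2w_{ij}|\Delta_{ij}|$ otherwise. The claim follows from (A.4) and the Cauchy–Schwarz inequality. ∎

Next we compute the bias of the sample root. Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$, and define

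$$\beta(x,y)=c_a\int_0^\infty\frac{xy\,t^a}{(x+t)^2(y+t)}\,dt,\qquad x,y>0.$$

**Lemma 2.** *If $p\le n$, the matrix $B=\Sigma^a-\mathbb ES^a$ satisfies*

$$\Big\|B-\frac1n\sum_{j=1}^p\beta(\Sigma,\sigma_j)\Big\|_{\rm spec}\le C\Big\{\frac1n+\Big(\frac pn\Big)^{3/2}\Big\}.$$

*In particular, $\|B\|_{\rm spec}\le Cp/n$.*

**Proof of Lemma 2:** Put $G=(S+tI)^{-1}$ and $H=(\Sigma+tI)^{-1}$. By (3) and the resolvent identity,

$$\Sigma^a-S^a=c_a\int_0^\infty t^a\big(-HEH+HEHEH-HEHEGEH\big)\,dt.$$

The first term is integrable because $a<1$, and it has mean zero. The third product has spectral norm at most $\|E\|_{\rm spec}^3\,t^{-1}(t+1/\bar\alpha)^{-3}$. By (G2), its contribution to $B$ is at most $C(p/n)^{3/2}$.

For the second term, the Gaussian fourth-moment formula gives

$$\mathbb E(EHE)=n^{-1}\{\Sigma\operatorname{tr}(H\Sigma)+\Sigma H\Sigma\}.$$

The first summand produces $n^{-1}\sum_j\beta(\Sigma,\sigma_j)$. The other contributes at most $Cn^{-1}\int_0^\infty t^a(t+1/\bar\alpha)^{-3}dt\le C/n$. ∎

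We state the fluctuation bound in a form that will also apply to $\widehat R$.

**Lemma 3.** *Let $p\le n/2$, and let $R=\Phi(S)$ satisfy $0\preceq R\preceq2S^a$. Suppose that $\Phi$ is $C$-Lipschitz in the Frobenius norm on $\{S\succeq(16\bar\alpha)^{-1}I\}$. Then there is a centered symmetric matrix $N$, which is a $Cn^{-1/2}$-Lipschitz function of $Z$ in the Frobenius norm, such that*

$$P\big(\|R-\mathbb ER-N\|_{\rm spec}\le C/n\big)\ge1-2e^{-cn}.$$

**Proof of Lemma 3:** Let $\mathcal G$ be the set of $Z$ for which all singular values of $Z/\sqrt n$ lie in $[1/4,2]$. By (G2), $P(\mathcal G^c)\le2e^{-cn}$. On $\mathcal G$ we have $S\succeq(16\bar\alpha)^{-1}I$ and $R\preceq C_1I$. Moreover, the map $Z\mapsto S$ is $Cn^{-1/2}$-Lipschitz there, and hence so is $Z\mapsto R$.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. Extend $R$ from $\mathcal G$, and project the extension onto the convex set $\{0\preceq A\preceq C_1I\}$. The result $\widetilde R$ has the same Lipschitz constant and equals $R$ on $\mathcal G$. By the Cauchy–Schwarz inequality,

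$$\|\mathbb E\widetilde R-\mathbb ER\|_{\rm spec}\le\mathbb E\{(C_1+2\|S\|_{\rm spec}^a)1_{\mathcal G^c}\}\le Ce^{-cn}\le C/n.$$

Take $N=\widetilde R-\mathbb E\widetilde R$. ∎

We now finish part (i). The assumption $\varepsilon\le c$ implies $p\le n/2$, and it makes the exceptional probability in Lemma 3 at most $2e^{-u}$. By (A.3), that lemma applies to $R=S^a$.

Take $w_{ij}=\xi$ for $i\ne j$ and $w_{ii}=\tau\xi$. By (G1), $P(|N_{ij}|>x)\le2e^{-cnx^2}$, and therefore

$$\mathbb E(|N_{ij}|-\xi)_+^2\le\int_0^\infty4y\,e^{-cn(\xi+y)^2}dy\le\frac Cne^{-cn\xi^2}.$$

For large $C_0$ we have $p^2e^{-cn\xi^2}\le p^2e^{-L}\le p+s$. Each diagonal entry contributes at most $C/n$, so $\mathbb ED_w(N)^2\le C(p+s)/n$. Applying (G1) to $D_w(N)$, we obtain, with probability at least $1-3e^{-u}$,

$$D_w(R-\Sigma^a)\le C\sqrt{\frac{p+s+u}n}+\sqrt p\,\|\mathbb ER-\Sigma^a\|_{\rm spec}. \tag{A.6}$$

By Lemma 2 and $\xi\ge n^{-1/2}$, the right side is at most $C\varepsilon$.

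Apply Lemma 1 with $q=1$, $K=2\bar\alpha^a$ and $\Theta_0=\Gamma$. It gives $\|\widehat\Theta-\Gamma\|_2\le C\varepsilon$. For small $\varepsilon$, this implies $\widehat\Theta\prec KI$. The constraint is then inactive, and convexity gives $\widehat\Theta=\widehat\Gamma(R)$. Inequality (A.3), with $f(x)=x^k$ on $[0,K]$, completes part (i). ∎

**Proof of Theorem 1(ii):** It suffices to prove (A.2) with $\psi_\tau$ replaced in turn by $r_0$, by $p^{3/2}/n$ and, when $\tau=1$, by $\sqrt{p\log p/n}$. The bound for $r_0$ holds for every estimator by (A.13), which is proved independently below.

The optimality conditions of (1) read

$$\widehat\Omega_{\rm r}^{-a}=S^a+\xi U,\qquad U_{ii}=\tau,\quad |U_{ij}|\le1. \tag{A.7}$$

If $\|\widehat\Omega_{\rm r}-\Omega\|_2\le\underline\alpha/2$, we can apply (A.3) to $x^{-a}$ on $[\underline\alpha/2,\infty)$. Thus, for every $\xi>0$,

$$\|\widehat\Omega_{\rm r}-\Omega\|_2\ge c\min\{1,\|S^a-\Sigma^a+\xi U\|_2\}. \tag{A.8}$$

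*The term $p^{3/2}/n$.* We may assume $C_2\sqrt n\le p\le c_2n$, with $C_2$ large and $c_2$ small. Outside this range, $\min\{1,p^{3/2}/n\}\le C\min\{1,r_0\}$.

The penalty shifts all diagonal entries in (A.7) equally, so we construct a model with unequal diagonal biases. Fix $y\in[1/\bar\alpha,1/\underline\alpha]$. The function $\beta(\cdot,y)$ is positive and real analytic on $(0,\infty)$. Differentiating (3) shows that $\beta(x,y)\le ax^a$, which tends to zero with $x$. Hence $\beta(\cdot,y)$ is not constant on any interval. Fix $x\in[1/\bar\alpha,1/\underline\alpha]$ with $\delta=\beta(x,y)-\beta(y,y)\ne0$.

Let $m=\lfloor\theta p\rfloor$ with $0<\theta<1/2$, and take

$$\Sigma=\operatorname{diag}(xI_m,yI_{p-m}),\qquad T=(2m)^{-1/2}\operatorname{diag}(I_m,-I_m,0).$$

Then $\Omega\in\mathcal F(p,s)$, $\|T\|_2=1$ and $\langle T,U\rangle=0$. By Lemma 2,

$$|\langle T,B\rangle|\ge\sqrt{\frac m2}\,\frac pn\Big\{|\delta|-C\Big(\theta+\frac1p+\sqrt{\frac pn}\Big)\Big\}.$$

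Choose $\theta$ and $c_2$ small, and then $C_2$ large. The right side is then at least $cp^{3/2}/n$.

By Lemma 3 and (G1), $|\langle T,S^a-\mathbb ES^a\rangle|\le Cn^{-1/2}$ with probability at least $1/2$. For large $C_2$, this is less than half of the preceding lower bound. On that event, (A.8) gives the claim for all $\xi$ simultaneously.

*The term $\sqrt{p\log p/n}$ for $\tau=1$.* We may assume $C_3\le p\le n$ with $C_3$ large, since otherwise the bound for $r_0$ suffices. Take $\Sigma=\sigma I$ with $\sigma=1/\bar\alpha$. Put $V=S/\sigma-I$ and $h=\frac14\sqrt{\log p/n}$.

Given the $i$-th column of $\mathbf X$, the variables $V_{ij}$, $j\ne i$, are independent $N(0,(1+V_{ii})/n)$. For a standard normal $g$,

$$P(|g|\le\sqrt{\log p})^{p-1}\to0\quad\text{as }p\to\infty. \tag{A.9}$$

Also $P(V_{ii}<-1/2)\le C/n$. Hence, with probability tending to one as $p\to\infty$, a given row of $V$ has an off-diagonal entry of modulus at least $2h$. By Markov's inequality, the following statements hold together with probability at least $1/2$:

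- at least half of the rows contain such an entry;
- $\|V^+\|_2\le C\sqrt{p/n}$;
- $\|V\|_{\rm spec}^2\le Cp/n$.

Work on this event, and let $\xi'=\xi/(a\sigma^a)$. If $\xi'\ge h$, the diagonal gives $\|V+\xi'U\|_2\ge h\sqrt p-C\sqrt{p/n}\ge h\sqrt p/2$. If $\xi'<h$, the large off-diagonal entries give the same lower bound. Since $|z^a-1-a(z-1)|\le C(z-1)^2$ for $z\ge0$, we conclude that

$$\|S^a-\Sigma^a+\xi U\|_2\ge c\sqrt{p\log p/n}-Cp^{3/2}/n.$$

If the second term is at most half of the first, use (A.8). Otherwise the bound already proved for $p^{3/2}/n$ suffices. ∎

The next theorem shows that the bias affects every model, and it characterizes (H). It needs no sparsity.

**Theorem 2.** *Assume A1 and A2, and put $\eta=\min\{p/n,1\}$.*

*(i) If $p\ge\sqrt n$, then with probability at least $1-C/p$ we have $\|S^a-\Sigma^a\|_\infty\ge c\eta$ and*

$$\|\widehat\Omega_{\rm r}-\Omega\|_2\ge c\eta\sqrt p\quad\text{for all }\xi>0\text{ with }\tau\xi\le c\eta.$$

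*(ii) Along any sequence of such models with $n\to\infty$ and $\log p=o(n)$, condition (H) holds if and only if $p=O(\sqrt{n\log n})$.*

**Proof of Theorem 2:** For (i), we first show that, with probability at least $1-C/p$,

$$\operatorname{tr}\Sigma^a-\operatorname{tr}S^a\ge cp\eta. \tag{A.10}$$

Suppose that $p\ge C_4n$, with $C_4$ large. By Chebyshev's inequality, $\operatorname{tr}S\le2p/\underline\alpha$ with the required probability. Since $S$ has rank at most $n$, Hölder's inequality gives

$$\operatorname{tr}S^a\le n^{1-a}(2p/\underline\alpha)^a\le\tfrac12p\,\bar\alpha^{-a}.$$

As $\operatorname{tr}\Sigma^a\ge p\bar\alpha^{-a}$, this proves (A.10).

Suppose now that $p<C_4n$. By (G2), $\|S\|_{\rm spec}\le C$ with probability at least $1-C/p$. On that event, (A.5) with $f(x)=-x^a$ gives

$$\operatorname{tr}\Sigma^a-\operatorname{tr}S^a\ge c\|E\|_2^2-a\langle\Sigma^{a-1},E\rangle.$$

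The linear term has mean zero and variance at most $Cp/n$. With $W=Z^TZ/n$, we have $\|E\|_2^2\ge c\sum_{i\ne j}W_{ij}^2$, and this sum has mean $p(p-1)/n$. Its variance is at most $Cp^3/n^2$, because $\mathbb EW_{ij}^4\le9/n^2$ and terms with disjoint indices are independent. Chebyshev's inequality proves (A.10), with failure probability at most $C/p+Cn/p^3\le C/p$.

The entrywise bound follows at once from (A.10). By (A.7), and by (A.5) with $f(x)=x^{-a}$ and $\mu=0$,

$$cp\eta-\tau\xi p\le\operatorname{tr}\Omega^{-a}-\operatorname{tr}\widehat\Omega_{\rm r}^{-a}\le a\langle\Omega^{-a-1},\widehat\Omega_{\rm r}-\Omega\rangle\le C\sqrt p\,\|\widehat\Omega_{\rm r}-\Omega\|_2.$$

This proves (i).

For (ii), put $\zeta=\sqrt{\log p/n}$. By (G3), $\|E\|_\infty=O_P(\zeta)$. We claim that also $\zeta=O_P(\|E\|_\infty)$.

Given the first column of $\mathbf X$, the vector $(S_{1j})_{j\ge2}$ is Gaussian with covariance at least $\{S_{11}/(n\bar\alpha)\}I$. It is thus distributed as a vector of independent $N(0,S_{11}/(n\bar\alpha))$ variables plus an independent vector. A centered normal law gives an interval of fixed length the most mass when the interval is centered. Since $P\{S_{11}<1/(2\bar\alpha)\}\le C/n$, we obtain

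$$P(\|E\|_\infty\le\epsilon\zeta)\le C/n+P(|g|\le C\epsilon\sqrt{\log p})^{p-1}.$$

By (A.9), the last term tends to zero with $\epsilon$, uniformly in $p\ge2$. This proves the claim. Consequently, (H) is equivalent to $\|S^a-\Sigma^a\|_\infty=O_P(\zeta)$.

If $p=O(\sqrt{n\log n})$, then $p/n=O(\zeta)$, as one sees by treating $p\le\sqrt n$ and $p>\sqrt n$ separately. Lemmas 2 and 3, with (G1) and a union bound, then give (H). Otherwise $p/\sqrt{n\log n}\to\infty$ along a subsequence. On that subsequence $\eta/\zeta\to\infty$, and part (i) shows that (H) fails. ∎

We turn to the corrected root.

**Theorem 3.** *Let $\widehat R$ and $\widehat\Omega_{\rm c}$ be defined by (5).*

*(i) For every $\Sigma\succ0$ and $p\le n-2$, without A1 or A2,*

$$\Big(1-\frac1{4(n-p)}\Big)\Sigma^a\preceq\mathbb E\widehat R\preceq\Sigma^a.$$

*(ii) Under A1 and A2, if $n\to\infty$ and $p\le n/2$, then $\|\widehat R-\Sigma^a\|_\infty=O_P(\sqrt{\log p/n})$.*

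*(iii) Theorem 1(i) holds for $\widehat\Omega_{\rm c}$ with the term $p^{3/2}/n$ deleted from (A.1). In particular, the penalty (7) gives the error $O_P(r_\tau)$ whenever $r_\tau\to0$.*

**Proof of Theorem 3:** Fix $t>0$, and denote the left side of (4) by $\varphi(v)$. This function is convex, with $\varphi(0+)\le p/n$ and $v\le\varphi(v)\le v+p/n$. Hence (4) has a unique solution, and

$$1-p/n\le v\le1,\qquad \omega:=v\varphi'(v)\ge\varphi(v)-\varphi(0+)\ge1-p/n.$$

By the implicit function theorem, $v$ is smooth in $S$. Put $z=tv$ and $G=(S+zI)^{-1}$. Differentiating $SG=I-zG$ and equation (4), with $t$ fixed, gives

$$d(SG)=zG\,(dS)\,G-SG^2\,dz,\qquad dz=-\frac{z^2}{n\omega}\langle G^2,dS\rangle. \tag{A.11}$$

A change $h$ in the observation $X_i$ produces $dS=(hX_i^T+X_ih^T)/n$. Therefore the Jacobian of $X_i\mapsto GX_i$ is the symmetric matrix

$$J_i=\Big(1-\frac{X_i^TGX_i}n\Big)G-\frac1nGX_iX_i^TG+\frac{2z^2}{n^2\omega}G^2X_iX_i^TG^2.$$

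Averaging over $i$ and using (4), we find

$$\frac1n\sum_iJ_i=vG-\frac1nQ,\qquad Q=SG^2\Big(I-\frac{2z^2}{n\omega}G^2\Big).$$

Since $n\omega\ge2$ and $zG\preceq I$, we have $0\preceq Q\preceq SG^2\preceq I/(4z)$. Thus

$$0\preceq\frac tnQ\preceq\frac{I}{4(n-p)}. \tag{A.12}$$

Gaussian integration by parts states that $\mathbb E\{X_i(GX_i)^T\}=\Sigma\,\mathbb EJ_i$. It applies because $z\ge t(1-p/n)$, so all the terms have polynomial growth. Averaging over $i$ and using $tvG=I-SG$, we get

$$t\,\mathbb E(SG)=\Sigma\Big\{I-\mathbb E(SG)-\frac tn\mathbb EQ\Big\}.$$

Equivalently,

$$\mathbb E(SG)=\Sigma(\Sigma+tI)^{-1}\Big(I-\frac tn\mathbb EQ\Big).$$

In an eigenbasis of $\Sigma$, changing the sign of one coordinate preserves the law of the data and conjugates $Q$ by that sign change. Hence $\mathbb EQ$ is diagonal in this basis. Integrating against $c_at^{a-1}dt$ and using (3) and (A.12) proves (i).

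Now let $p\le n/2$. We check the assumptions of Lemma 3. Since $t/2\le z\le t$, identity (3) gives $0\preceq\widehat R\preceq2^aS^a$. Let $\lambda=(16\bar\alpha)^{-1}$. On the convex set $\{S\succeq\lambda I\}$, we have $\|SG^2\|_2\le\sqrt p/(4z)$ and $\|G^2\|_2\le\sqrt p/(\lambda+z)^2$. By (A.11),

$$\|d(SG)\|_2\le\Big(1+\frac p{4n\omega}\Big)\frac z{(\lambda+z)^2}\|dS\|_2\le\frac{2t}{(\lambda+t/2)^2}\|dS\|_2.$$

The last coefficient is integrable against $t^{a-1}dt$. Hence $S\mapsto\widehat R$ is $C$-Lipschitz on this set, and Lemma 3 applies.

By (i), $\|\mathbb E\widehat R-\Sigma^a\|_{\rm spec}\le C/n$. Part (ii) now follows from (G1) and a union bound. For (iii), inequality (A.6) holds with $R=\widehat R$, and its last term is at most $C\sqrt p/n$. The remainder of the proof of Theorem 1(i) applies unchanged. ∎

The last theorem gives the minimax risk in all dimensions. Rigollet and Tsybakov (2012) studied the related Frobenius problem in which $\Sigma$ itself is globally sparse.

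**Theorem 4.** *For all $n\ge1$, $p\ge2$ and even $s\in[0,p(p-1)]$, the estimator (6) with the penalty (7) satisfies*

$$\sup_{\Omega\in\mathcal F(p,s)}\mathbb E\|\widehat\Omega_{\rm b}-\Omega\|_2^2\le C\rho^2.$$

*Conversely, every estimator $\widehat\Omega$ satisfies*

$$\sup_{\Omega\in\mathcal F(p,s)}P\big(\|\widehat\Omega-\Omega\|_2\ge c\rho\big)\ge\tfrac14. \tag{A.13}$$

**Proof of Theorem 4:** For the upper bound, take $w_{ij}=\xi$ for $i\ne j$ and $w_{ii}=0$. The function $\min\{x,x^2\}$ is superadditive on $[0,\infty)$. Integrating (G3) therefore gives

$$\mathbb E(|E_{ij}|-\xi)_+^2\le\frac Cne^{-cn\min\{\xi,\xi^2\}}\le\frac Cne^{-L}.$$

It follows that $\mathbb ED_w(E)^2\le C(p+s)/n$.

We apply Lemma 1 twice, with $R=S$, $q=k$ and $K=\bar\alpha^a$. If $L\le n$, take $\Theta_0=\Gamma$. Since $\Gamma^{-k}=\Sigma$, this gives

$$\mathbb E\|\widetilde\Gamma-\Gamma\|_2^2\le C(p+sL)/n.$$

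If $L>n$, take $\Theta_0=\Gamma^+$. By (A.3), $D_w(S-\Theta_0^{-k})\le D_w(E)+C\|\Gamma^-\|_2$. Since $\|\Gamma^-\|_2^2\le Cs$, we obtain

$$\mathbb E\|\widetilde\Gamma-\Gamma\|_2^2\le C(p/n+s).$$

In both cases the constraint also gives $\|\widetilde\Gamma-\Gamma\|_2^2\le Cp$. These bounds and (A.3) prove the first assertion.

For the lower bound, we use Fano's inequality (Wainwright 2019, Chapter 15) in the following form. Suppose that $M\ge4$ parameters are pairwise at distance at least $2\delta$, and that their pairwise Kullback–Leibler divergences are at most $(\log M)/4$. Then, under one of them, any given estimator has error at least $\delta$ with probability at least $1/4$.

For two members of the class, (A.3) gives $\|\Omega-\Omega'\|_2\asymp\|\Gamma-\Gamma'\|_2$. The divergence between the two samples is bounded by its symmetrized version,

$$\tfrac n2\langle\Sigma-\Sigma',\Omega'-\Omega\rangle\le Cn\|\Gamma-\Gamma'\|_2^2.$$

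Put $\gamma=(\underline\alpha^a+\bar\alpha^a)/2$.

*Diagonal entries.* A ball of radius $\sqrt p/10$ in $\mathbb R^p$ has volume at most $(\sqrt{2\pi e}/10)^p\le2^{-p}$. So $[-1,1]^p$ contains at least $4^p$ points $x$ at mutual distance at least $\sqrt p/10$. Apply Fano's inequality to the matrices $\Gamma=\gamma I+cn^{-1/2}\operatorname{diag}(x)$, with $c$ small. This gives the lower bound $c\sqrt{p/n}$, which proves (A.13) if $s=0$ or $p<256$.

*Off-diagonal entries.* Let $s\ge2$ and $p\ge256$. Define

$$d=\max\Big\{1,\Big\lfloor\frac s{256p}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac p{2d}\Big\rfloor,\quad l=\min\Big\{m,\Big\lfloor\frac s{2d^2}\Big\rfloor\Big\},\quad \nu=d^2l.$$

If $s<256p$, then $\nu=\min\{\lfloor p/2\rfloor,s/2\}$. Otherwise $l=m$ and $\nu\ge dp/4$. In both cases $s/2048\le\nu\le s/2$. Furthermore, $m\ge128$ and $m\ge p^2/\{4(p+s)\}$, so

$$L\le\log(4em)\le3\log\{m/(4e)\}.$$

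Choose disjoint groups of vertices in $\{1,\dots,p\}$: $d$ left groups of size $l$ and $d$ right groups of size $m$. Join each left group to each right group by an injection. The resulting bipartite graph has $\nu$ edges and maximum degree at most $d$.

Suppose that the injections are independent and uniform. Any $j$ specified edges between two groups are then present with probability at most $(m-j)!/m!\le(e/m)^j$. Hence the probability of sharing at least $\nu/2$ edges with a fixed graph of this family is at most $2^\nu(e/m)^{\nu/2}$.

A greedy selection therefore yields $M\ge\{m/(4e)\}^{\nu/2}$ graphs, any two of which share fewer than $\nu/2$ edges. In particular, $M\ge4$ and $\log M\ge\nu L/6$.

Marcus et al. (2015, Section 5) proved that every graph has an edge signing whose largest adjacency eigenvalue is at most the spectral radius of its universal covering tree. For maximum degree $d$, this radius is at most $2\sqrt d$. A signed bipartite graph has a symmetric spectrum. Each selected graph thus has a signed adjacency matrix $A$ with $\|A\|_{\rm spec}\le2\sqrt d$. For distinct graphs, $2\nu\le\|A-A'\|_2^2\le8\nu$.

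Take $\Gamma=\gamma I+\epsilon A$, where $\epsilon^2=c\min\{L/n,1/d\}$ and $c$ is small. Then $\Gamma^k\in\mathcal F(p,s)$, and the pairwise divergences are at most $Cn\epsilon^2\nu\le(\log M)/4$. The squared distances between the precision matrices are at least

$$c\,\epsilon^2\nu\ge c\min\{sL/n,s/d\}\ge c\min\{sL/n,s,p\}.$$

Fano's inequality applies again. Taking the larger of the diagonal and off-diagonal bounds proves (A.13). ∎
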